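\documentclass[11pt,a4paper]{article}
\usepackage[textwidth=7in,textheight=25cm,nohead]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Es}{\mathcal{E}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Vs}{\mathcal{V}}
\newcommand{\Ms}{\mathcal{M}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\Ws}{\mathcal{W}}
\newcommand{\Lh}{\hat{\Lambda}}
\newcommand{\Uh}{\hat{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
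\begin{document}

\title{Ideal wavelet thresholding of the square-root\\ of an arbitrary multivariate density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Expanding $\sqrt f$ in wavelets, instead of the density $f$, gives estimates that are proper densities. It also suggests that a single threshold should suit all coefficients and all densities. However, the coefficients of $\sqrt f$ are not expectations. Their nearest-neighbour estimators have been justified only for smooth densities bounded away from zero, and we show that their bias defeats thresholding in dimension three and above. This paper removes that bias by replacing the quadratic term in the definition of soft thresholding with a weighted cubic one. For every density on $\R^d$, in every dimension, the squared error of the resulting estimator of $\sqrt f$ is, with high probability, of the exact order $\sum_\lambda\min(\beta_\lambda^2,n^{-1}\log n)$, where the sum runs over all the wavelet coefficients of $\sqrt f$. Nothing is assumed about smoothness, bounds, support or tails, and no resolution level is chosen. The estimator solves a convex problem with $O(n\log n)$ unknowns, and $O(\log n)$ thresholding steps reach the same accuracy. It attains adaptively the exact minimax rate over the non-compact classes in which the coefficients of $\sqrt f$ lie in an $\ell_p$ or weak $\ell_p$ ball, $p<2$.
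\end{abstract}

\section{Introduction}\label{sec:intro}

The success of wavelets in statistics rests largely on one fact: discarding the small empirical coefficients works nearly as well as knowing in advance which coefficients matter. To fix notation, take father and mother wavelets $\varphi$ and $\psi^{(q)}$, $1\le q\le 2^d-1$, on $\R^d$ \citep{Meyer92,Daubechies92}. Let $\Lambda$ be the set of triples $\lambda=(j,z,q)$ with $j\in\Z$ and $z\in\Z^d$, and call $j$ the level of $\lambda$. The functions $\psi_\lambda(x)=2^{dj/2}\psi^{(q)}(2^jx-z)$ form an orthonormal basis of $L_2(\R^d)$, so any $g\in L_2(\R^d)$ can be written
\begin{equation}\label{eqn:exp}
g=\sum_{\lambda\in\Lambda}\beta_\lambda\psi_\lambda,\qquad \beta_\lambda=\ip{g}{\psi_\lambda}.
\end{equation}
Suppose that each $\beta_\lambda$ is observed with a Gaussian error of standard deviation $\tau$. An oracle who keeps or kills each observation in the best way incurs the `ideal risk'
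\begin{equation}\label{eqn:ideal}
\Rs_\tau(g)=\sum_{\lambda\in\Lambda}\min(\beta_\lambda^2,\tau^2).
\end{equation}
\citet{DJ94} proved that, on any finite set of coefficients, soft thresholding mimics this oracle up to a factor logarithmic in their number. That inequality holds for every signal, and adaptation to smoothness classes follows from it.

For a probability density $f$, the empirical coefficients of $f$ can be thresholded too \citep{DJKP96}, and \citet{RRT11} obtained an oracle inequality in $L_2(\R)$ without assuming compact support. The noise level of each coefficient then depends on $f$, and the estimate is usually not a density. Both defects point to the square-root $g=\sqrt f$, whose use goes back to \citet{GG71}. This function is always a unit vector of $L_2(\R^d)$. Any estimate of it gives a density after squaring and normalising, and its $L_2$-error controls the Hellinger distance $h(f_1,f_2)=\|\sqrt{f_1}-\sqrt{f_2}\|$. Moreover, for smooth densities bounded away from zero on an interval, a sample is asymptotically equivalent to an observation of $\sqrt f$ in white noise of known level \citep{Nussbaum96}. The equivalence fails when $f$ may be small \citep{RSH19}. One may still ask whether its main practical consequence survives: {\it can the ideal risk of $\sqrt f$ be attained by thresholding, for every density?}

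From now on $g=\sqrt f$ in (\ref{eqn:exp}). The obstacle is that $\beta_\lambda$ is not linear in $f$. In one dimension it has been estimated through a pilot density \citep{PV97}, through spacings \citep{PD97}, and through roots of bin counts \citep{BCZZZ10}. \citet{AGP18} found a construction valid in any dimension, in which each observation is weighted by the square-root of the volume of its nearest-neighbour ball. Their theory concerns the linear estimator, for densities which are differentiable, bounded and bounded away from zero on a compact convex support. Their risk bound contains a term $n^{-2/d}$, which restricts optimality at smoothness $m$ to $d\le 2m/(m-1)$. They proposed thresholding the coefficients and left its theory open. The cross-validation rules later given by \citet{AGP22} select the resolution and the threshold, but come with no rate for the thresholded estimator.

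This paper answers the question positively. We keep the nearest-neighbour coefficients and change the way in which they are thresholded. With $\tau^2$ of order $n^{-1}\log n$, the resulting estimator satisfies
\begin{equation}\label{eqn:main}
\tfrac1{37}\,\Rs_\tau(\sqrt f)\ \le\ \|\hat g-\sqrt f\|^2\ \le\ C\,\Rs_\tau(\sqrt f)
\end{equation}
with probability at least $1-n^{-2}$, for every density $f$ on $\R^d$. The constant $C$ does not depend on $f$ or $n$, and all the levels $j\in\Z$ enter (\ref{eqn:ideal}).

The closest earlier results in Hellinger loss use other methods. Estimators built on robust tests \citep{Birge06} attain minimax rates over compact Besov balls for $\sqrt f$, and \citet{Sart24} determined the rates for Besov balls on the real line. The $\rho$-estimators of \citet{BBS17} satisfy oracle inequalities for every density over models of finite Vapnik--Chervonenkis dimension. Their theory thus gives upper bounds of the same type as (\ref{eqn:main}) for piecewise polynomial systems such as the Haar basis, but no practical algorithm in general. Algorithms exist for certain piecewise polynomial models \citep{WN07,Sart21}; in particular, \citet{CL26} recently obtained near-linear time in one dimension. To our knowledge, the upper bound in (\ref{eqn:main}) was not known for any estimator, computable or not, in a general wavelet basis such as those of Daubechies. Here it is obtained from a convex problem, together with a matching lower bound at each density.

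Section \ref{sec:def} explains why plain thresholding fails and defines the estimator. Section \ref{sec:coeff} gives the properties of the empirical coefficients and of the criterion. Section \ref{sec:main} contains the main theorem and its minimax consequences, and Section \ref{sec:ccl} concludes. The proofs are gathered in the Appendix.

\section{Definition of the estimator}\label{sec:def}

\subsection{Motivation}\label{subsec:motiv}

Let $X_1,\ldots,X_n$ be a sample from $f$, and let $V_{(1);i}$ be the volume of the smallest ball centred at $X_i$ that contains another observation. The coefficient estimator recommended by \citet{AGP18} is
\begin{equation}\label{eqn:AGP}
\tilde\beta_\lambda=\frac{2}{\sqrt{\pi n}}\sum_{i=1}^n\psi_\lambda(X_i)\sqrt{V_{(1);i}}.
\end{equation}
They bound its bias by $O(n^{-1/d})$. This order is attained in the simplest example.

\begin{proposition}\label{prop:bias}
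Let $f$ be uniform on $[0,1]^d$ and use the Haar basis. There are an index $\lambda$ of level $1$ and a constant $c>0$ such that $\beta_\lambda=0$ and $\E(\tilde\beta_\lambda)\ge cn^{-1/d}$ for all large $n$.
\end{proposition}
\begin{proof} See Appendix. \end{proof}

Hard or soft thresholding at $t_n$ moves a coefficient by at most $t_n$. For $d\ge3$, the usual thresholds are $o(n^{-1/d})$. By Jensen's inequality, any such thresholded expansion that includes level $1$ has mean squared $L_2$-error at least of order $n^{-2/d}$. Yet in this example $g$ has only $2^d-1$ non-zero coefficients at each level $j<0$, of size $2^{dj/2}$, and none at the other levels. Its ideal risk at $\tau^2=n^{-1}\log n$ is therefore $O(n^{-1}\log^2n)$.

The source of the bias suggests a remedy. A statistic like (\ref{eqn:AGP}) has the form $\hat\beta_\lambda=n^{-1}\sum_i\psi_\lambda(X_i)w(X_i)$, where the weight $w$ stands in for $1/g$. For fixed $w$, it is unbiased for the coefficient of $wf$. Now write $u_\lambda=\ip{u}{\psi_\lambda}$ and $|u|_1=\sum_\lambda|u_\lambda|$. Soft thresholding at $t$ minimises
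\[
\frac12\int u^2-\sum_\lambda\hat\beta_\lambda u_\lambda+t\,|u|_1 .
\]
The expectation of the first two terms is minimal at $u=wf$, so every error in $w$ passes into the estimate. If $\frac12\int u^2$ is replaced by $\frac13\int w|u|^3$, that expectation becomes
\begin{equation}\label{eqn:cubic}
\int w\left(\frac{|u|^3}{3}-uf\right).
\end{equation}
The integrand is minimal at $u=\sqrt f$, {\it whatever the positive weight $w$}. The nearest-neighbour balls are then needed only to stabilise the noise and the curvature, and for that a rough weight is enough. For $w\equiv1$ and $u\ge0$, (\ref{eqn:cubic}) is, up to a factor, the density power criterion of \citet{BHHJ98} with exponent $1/2$, evaluated at $u^2$.

\subsection{Definition}\label{subsec:def}

Split a sample of size $2n$, $n\ge3$, into two halves $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_n$. Choose an integer $k$ with $\log n\le k\le n$, and set $\tau=\sqrt{k/n}$. The default choice is $k=\lceil2\log n\rceil$. For $x\in\R^d$, let $r(x)$ be the Euclidean distance from $x$ to its $k$th nearest neighbour among the $Y_i$. Let $V_{(k)}(x)=c_0r(x)^d$, where $c_0$ is the volume of the unit ball. Define
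\begin{equation}\label{eqn:coef}
w(x)=\frac{\sqrt{V_{(k)}(x)}}{\tau},\qquad
\hat\beta_\lambda=\frac1n\sum_{i=1}^n\psi_\lambda(X_i)w(X_i)=\frac1{\sqrt{kn}}\sum_{i=1}^n\psi_\lambda(X_i)\sqrt{V_{(k)}(X_i)} .
\end{equation}
The $Y_i$ are almost surely distinct, as we assume throughout. Since $k\ge2$, the function $r$ is then bounded away from zero. It is also $1$-Lipschitz.

Take an integer $a\ge1$ such that the father and mother wavelets vanish outside $[-a,a]^d$. Then $\psi_\lambda$ vanishes outside the cube $I_\lambda=2^{-j}(z+[-a,a]^d)$. In place of a resolution level we use the set
\[
\Lh=\big\{\lambda=(j,z,q):\ I_\lambda\text{ contains at least $k$ of the $Y_i$, two of which are at least $2^{-j}/n$ apart}\big\}.
\]
The first requirement excludes the wavelets that are too fine for the data, and the second those that are too coarse. The set $\Lh$ is finite (Proposition \ref{prop:coef}). Let $\Uh$ be the linear span of $\{\psi_\lambda:\lambda\in\Lh\}$.

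For a constant $\kappa\ge1$, let $\rho(s)=\int_0^{|s|}t\min(t,\kappa)\diff t$. This equals $|s|^3/3$ for $|s|\le\kappa$ and grows quadratically beyond. The estimator of $\sqrt f$ is
\begin{equation}\label{eqn:est}
\hat g=\arg\min_{u\in\Uh}F(u),\qquad F(u)=\Phi(u)-\sum_{\lambda\in\Lh}\hat\beta_\lambda u_\lambda+\kappa\tau|u|_1,\qquad\Phi(u)=\int\frac{\rho(wu)}{w^2}.
\end{equation}
The function $F$ is finite and strictly convex. It tends to infinity along every ray, because $\Phi(tu)/t^2\to\kappa\|u\|^2/2$ as $t\to\infty$. So $\hat g$ exists and is unique. The density estimator is $\hat f=\hat g^2/\|\hat g\|^2$, or any fixed density if $\hat g=0$. In both cases,
\begin{equation}\label{eqn:hell}
h(\hat f,f)\le2\|\hat g-g\|.
\end{equation}
Indeed, taking the absolute value does not increase the distance to $g$, and normalising moves $|\hat g|$ by $|\,\|\hat g\|-1|\le\|\hat g-g\|$.

The gradient of $\Phi$ in $L_2(\R^d)$ is
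\[
\sigma(u)=u\min(w|u|,\kappa),
\]
and $|\sigma(u)-\sigma(v)|\le2\kappa|u-v|$ pointwise. Problem (\ref{eqn:est}) can thus be solved by iterated soft thresholding \citep{DDD04}. With $\soft_t(x)=\sign(x)(|x|-t)_+$, start from $\hat g^{(0)}=0$ and define $\hat g^{(m+1)}\in\Uh$ by
\begin{equation}\label{eqn:ista}
\hat g^{(m+1)}_\lambda=\soft_{\tau/2}\left(\hat g^{(m)}_\lambda+\frac{\hat\beta_\lambda-\ip{\sigma(\hat g^{(m)})}{\psi_\lambda}}{2\kappa}\right),\qquad\lambda\in\Lh .
\end{equation}
Up to a constant factor, $\hat g^{(1)}$ is the nearest-neighbour estimator soft-thresholded at $\kappa\tau$. The later steps correct its bias.

\section{Properties of the empirical coefficients and of the criterion}\label{sec:coeff}

Only the following two assumptions are needed.

\begin{assumption}\label{ass:sample}
The $2n$ observations are independent, with a common density $f$ on $\R^d$.
\end{assumption}

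\begin{assumption}\label{ass:wav}
The functions $\varphi$ and $\psi^{(q)}$ are bounded and compactly supported, and arise from an orthonormal multiresolution analysis. In particular, $\{\psi_\lambda:\lambda\in\Lambda\}$ is an orthonormal basis of $L_2(\R^d)$, the closed spans $\Vs_j$ of $\{\varphi(2^j\cdot-z):z\in\Z^d\}$ increase with $j$, and every wavelet of level less than $j$ belongs to $\Vs_j$.
\end{assumption}

The letters $c$ and $C$ denote positive constants that may change from line to line. In this section they depend only on $d$ and on the wavelets.

\begin{proposition}\label{prop:coef}
Under Assumptions \ref{ass:sample}--\ref{ass:wav}, $|\Lh|\le Cn\log n$. Moreover, there are a constant $\kappa_0\ge1$, depending only on $d$ and on the wavelets, and an event $\Omega$ of probability at least $1-e^{-k}$ on which, for all $\kappa\ge\kappa_0$,
\begin{align*}
&(i)&&|\beta_\lambda|\le\kappa_0\tau&&\text{for all }\lambda\notin\Lh;\\
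&(ii)&&|\hat\beta_\lambda-\ip{wf}{\psi_\lambda}|\le\kappa_0\tau/2&&\text{for all }\lambda\in\Lh;\\
&(iii)&&|\ip{\sigma(u)-wf}{v}|\le3\kappa\,\|u-g\|\,\|v\|&&\text{for all }u,v\in\Uh .
\end{align*}
\end{proposition}
\begin{proof} See Appendix. \end{proof}

Here $\ip{wf}{v}=\int wfv$, which is finite because $v$ is bounded with compact support. Part $(i)$ says that no large coefficient is lost. Part $(ii)$ says that a single threshold dominates the noise, whatever $f$. Part $(iii)$ bounds the gradient of the expected criterion by the distance to $\sqrt f$, with no term for the error in $w$.

It remains to bound the curvature of $\Phi$ from below. At $u$ and in the direction $v$, it is measured by
\[
\Es_u(v)=\int v^2\min\{1,\,w(|u|+|v|)\}.
\]
If $wg$ were bounded away from zero, $\Es_g(v)$ would be comparable to $\|v\|^2$. For a general density this fails near the zeros of $f$, outside its support and in its tails. The next result, which is the key step, shows that a short wavelet expansion cannot hide in those regions.

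\begin{proposition}\label{prop:curv}
Under Assumptions \ref{ass:sample}--\ref{ass:wav}, the following holds on $\Omega$. For every finite set $T\subset\Lambda$ and all $u,v$ in the span of $\{\psi_\lambda:\lambda\in T\}$,
\[
\|v\|^2\le C\left(\Es_u(v)+\|u-g\|^2+|T|\,\tau^2\right).
\]
\end{proposition}
\begin{proof} See Appendix. \end{proof}

The bound depends on the number of wavelets in $T$, and not on their levels or positions. This is why no condition on the support of $f$ and no resolution level appear below.

\section{Properties of the estimators of $\sqrt f$ and $f$}\label{sec:main}

From now on $\kappa\ge\kappa_0$ is fixed, and the constants may also depend on $\kappa$.

\subsection{Ideal adaptation at every density}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:sample}--\ref{ass:wav}, there is a constant $C$, depending only on $d$, $\kappa$ and the wavelets, with the following property. For every density $f$ on $\R^d$, every $n\ge3$ and every integer $k\in[\log n,n]$, with probability at least $1-e^{-k}$:
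\begin{itemize}
\item[$(i)$] the estimator (\ref{eqn:est}) satisfies
\[
\frac1{37}\sum_{\lambda\in\Lambda}\min\Big(\beta_\lambda^2,\frac kn\Big)\ \le\ \|\hat g-\sqrt f\|^2\ \le\ C\sum_{\lambda\in\Lambda}\min\Big(\beta_\lambda^2,\frac kn\Big);
\]
\item[$(ii)$] it has at most $C\Rs_\tau(\sqrt f)/\tau^2$ non-zero coefficients, and $\sum_\lambda|\hat g_\lambda|^p\le C\sum_\lambda|\beta_\lambda|^p$ for all $0<p\le2$;
\item[$(iii)$] the upper bound in $(i)$ also holds for every iterate $\hat g^{(m)}$ of (\ref{eqn:ista}) with $m\ge C\log n$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix. \end{proof}

By $(ii)$, the estimate is as sparse as the truth in every $\ell_p$ sense, up to a constant. This parallels the property of soft thresholding in white noise found by \citet{Donoho95}. The theorem also holds for an expansion that starts with a trend at some level $j_0$. The proof is unchanged if the father wavelets are counted among the wavelets of level $j_0$.

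For the rest of the section, take $k=\lceil2\log n\rceil$.

\begin{corollary}\label{cor:risk}
Under Assumptions \ref{ass:sample}--\ref{ass:wav}, for every density $f$ on $\R^d$ and every $n\ge3$,
\begin{equation}\label{eqn:risk}
\E\big(h^2(\hat f,f)\big)\le C\sum_{\lambda\in\Lambda}\min\Big(\beta_\lambda^2,\frac{\log n}{n}\Big).
\end{equation}
Moreover, $h(\hat f,f)\to0$ almost surely as $n\to\infty$.
\end{corollary}
\begin{proof}
Since $\sum_\lambda\beta_\lambda^2=1$ and $\tau\le1$, we have $\Rs_\tau(g)\ge\tau^2\ge e^{-k}$. As $h^2\le2$, (\ref{eqn:risk}) follows from (\ref{eqn:hell}) and Theorem \ref{thm:main}. By dominated convergence $\Rs_\tau(g)\to0$ as $\tau\to0$, and the Borel--Cantelli lemma gives the last claim.
\end{proof}

The bound is stable under contamination, because $g\mapsto\Rs_\tau(g)^{1/2}$ is $1$-Lipschitz on $L_2(\R^d)$. If the sample comes from $(1-\epsilon)f+\epsilon f'$, with $f'$ any density, then (\ref{eqn:risk}) remains true for $f$ with a larger constant and an extra term $C\epsilon$.

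\subsection{Uniform rates of convergence}

For $0<p<2$ and $L>0$, consider the classes of densities
\[
\Fs_p(L)=\Big\{f:\ \sum_\lambda|\beta_\lambda|^p\le L^p\Big\}\ \subset\ \Fs^*_p(L)=\Big\{f:\ \#\{\lambda:|\beta_\lambda|>t\}\le(L/t)^p\ \text{ for all }t>0\Big\}.
\]
Put $s=d(1/p-1/2)$, so that $1-p/2=2s/(2s+d)$. For sufficiently regular wavelets, $\Fs_p(L)$ corresponds to a ball for $\sqrt f$ in the homogeneous Besov space $\dot B^s_{p,p}(\R^d)$, which lies on the critical line for embedding into $L_2$ \citep{DeVore98}. These classes allow densities that are unbounded, vanish on large sets, or have components of very different locations and spreads.

\begin{theorem}\label{thm:minimax}
Under Assumptions \ref{ass:sample}--\ref{ass:wav}, the following statements hold for each $0<p<2$, with constants that may also depend on $p$.
\begin{itemize}
\item[$(i)$] For all $L>0$ and $n\ge3$,
\[
\sup_{f\in\Fs^*_p(L)}\E\big(h^2(\hat f,f)\big)\le CL^p\left(\frac{\log n}{n}\right)^{2s/(2s+d)}.
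\]
\item[$(ii)$] Suppose that the $\psi^{(q)}$ are orthogonal to all polynomials of degree less than $M$, for some integer $M>s$. There is a constant $L_0$ such that, for each $L\ge L_0$ and all large $n$,
\[
\inf_{\tilde f}\ \sup_{f\in\Fs_p(L)}\E\big(h^2(\tilde f,f)\big)\ge cL^p\left(\frac{\log n}{n}\right)^{2s/(2s+d)},
\]
where the infimum is over all estimators based on the $2n$ observations.
\item[$(iii)$] For a fixed density, $\|\hat g-\sqrt f\|^2=O\big((n^{-1}\log n)^{2s/(2s+d)}\big)$ almost surely if and only if $f\in\Fs_p^*(L)$ for some $L$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix. \end{proof}

The estimator uses neither $p$ nor $L$. It is thus adaptively minimax, including the power of the logarithm, with no relation required between $s$ and $d$. Part $(ii)$ also shows that no estimator can satisfy (\ref{eqn:risk}) with $o(\log n)$ in place of $\log n$.

Part $(i)$ cannot be deduced by a reduction to white noise. For $L\ge L_0$, the class contains infinitely many densities with disjoint supports, namely integer translates of the density $g_0^2$ used in the proof. Their square-roots are orthonormal, so by Fano's inequality no estimator is uniformly consistent over the class in the white noise model.

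Here are two examples. First, let $\sqrt f$ belong to a ball of the Sobolev space $W^{m,2}(\R^d)$ and vanish outside some unit cube, and let the wavelets have $m$ vanishing moments. A level $j\ge0$ has $O(2^{dj})$ non-zero coefficients, whose squares sum to $O(2^{-2jm})$. A level $j<0$ has $O(1)$ of them, of size $O(2^{dj/2})$. Hence (\ref{eqn:risk}) gives the rate $(n^{-1}\log n)^{2m/(2m+d)}$ for all $m$ and $d$, and the term $n^{-2/d}$ has disappeared. Smoothness is meant here on the whole of $\R^d$; a jump at the edge of the support is charged in (\ref{eqn:ideal}) like any other singularity.

Second, for $d=2$, \citet{CDPX99} proved that at most $C\,\mathrm{TV}(g)/t$ Haar coefficients of a function $g$ exceed $t$ in absolute value, where $\mathrm{TV}$ is the total variation on $\R^2$. With that basis, every density in the plane therefore satisfies
\[
\E\big(h^2(\hat f,f)\big)\le C\,\mathrm{TV}(\sqrt f)\sqrt{\frac{\log n}{n}} .
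\]
The right-hand side is invariant under changes of location and scale, and involves no tail condition.

\section{Conclusions and future work}\label{sec:ccl}

The nearest-neighbour coefficients of \citet{AGP18} lead to ideal thresholding of $\sqrt f$, provided that the same balls also weight the criterion in which they are used. The error is then of the order of the ideal risk at every density and in every dimension, and the estimate is a proper density with a sparse square-root.

Some limitations should be noted. Over compact Besov balls strictly above the critical line, the bound carries the logarithmic factor usual for term-by-term thresholding, which estimators built on tests avoid. The constant $\kappa_0$ comes from worst-case inequalities and is not a practical recommendation. No numerical study has been made, and the integrals in (\ref{eqn:ista}) are treated as exact. It would be useful to choose $\kappa$ by a criterion such as that of \citet{AGP22}, and to dispense with sample splitting. Finally, the proofs rely on the finite dimension of $\Vs_j$ on cubes of side $2^{-j}$. They do not cover hyperbolic wavelets or Fourier bases.

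\appendix
\section{Appendix}

\subsection*{Preliminaries}

Write $|A|$ for the Lebesgue measure of $A\subset\R^d$, and $\|u\|_A^2=\int_Au^2$. Let $P$ be the distribution with density $f$, so that $P(A)=\|g\|_A^2$, and let $P_n$ be the empirical distribution of the $Y_i$. Put $D=2a\sqrt d$; the cube $I_\lambda$ has diameter $D2^{-j}$. Until the proof of Theorem \ref{thm:main}, constants depend only on $d$ and on the wavelets.

We use the relative Vapnik--Chervonenkis inequalities \citep[Theorem 5.1]{BBL05}. For a class of sets with shatter coefficient $\mathbb S$, each of the bounds
\[
P(A)-P_n(A)\le\epsilon\sqrt{P(A)},\qquad P_n(A)-P(A)\le\epsilon\sqrt{P_n(A)},\qquad\epsilon=2\sqrt{\frac{\log\mathbb S(2n)+\log(4/\delta)}{n}},
\]
holds for all $A$ in the class with probability at least $1-\delta$. Apply this to the sets $I\setminus B$, where $I$ is a product of intervals and $B$ is a closed ball or is empty. Here $\log\mathbb S(2n)\le C\log n\le Ck$. With $\delta=e^{-k}/4$ we obtain an event $\Omega_1$, determined by the $Y_i$ and of probability at least $1-e^{-k}/2$, on which
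\begin{equation}\label{eqn:VC}
\left|\sqrt{P_n(A)}-\|g\|_A\right|\le C\tau\qquad\text{for all such sets }A .
\end{equation}

A dyadic cube of level $j$ is a set $Q=2^{-j}(z+[0,1)^d)$ with $z\in\Z^d$. Say that $u$ is {\it resolved} on $Q$ if it agrees almost everywhere on $Q$ with an element of $\Vs_j$. It is then resolved on every dyadic subcube of $Q$.

\begin{lemma}\label{lem:local}
There are constants $K\ge1$ and $c>0$ such that, with $\eta=1/(4K)$, the following holds. Let $u$ be resolved on $Q$ and put $\mu=\|u\|_Q/|Q|^{1/2}$. Then:
\begin{itemize}
\item[$(a)$] $u^2\le K\mu^2$ almost everywhere on $Q$;
\item[$(b)$] $|u|\ge\mu/2$ on a proportion at least $3\eta$ of $Q$;
\item[$(c)$] there is a dyadic cube $Q'\subset Q$ with $|Q'|\ge c|Q|$ such that $|u|\ge\mu/2$ on a proportion at least $1-\eta$ of $Q'$.
\end{itemize}
\end{lemma}
\begin{proof}
The case $\mu=0$ is trivial. By translation and scaling, take $Q=[0,1)^d$ and $\mu=1$. The restrictions to $Q$ of the elements of $\Vs_0$ form a finite-dimensional space of bounded functions. The $L_2$ and $L_\infty$ norms are equivalent on it, which gives $(a)$. Then $1\le1/4+K\,|\{x\in Q:|u(x)|\ge1/2\}|$, which gives $(b)$.

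For $(c)$, the set $\{|u|>3/4\}$ has positive measure in $Q$. By Lebesgue's density theorem, it fills a proportion at least $1-\eta$ of some dyadic subcube. That subcube serves for every function within $1/4$ of $u$ in $L_\infty(Q)$. The unit sphere of the space is compact, so finitely many subcubes suffice.
\end{proof}

The next lemma uses a partition into `rings', a device borrowed from \citet{CDPX99}.

\begin{lemma}\label{lem:ring}
For every finite $T\subset\Lambda$ there is a family $\Qs$ of at most $C|T|$ disjoint dyadic cubes such that each $v$ in the span of $\{\psi_\lambda:\lambda\in T\}$ is resolved on every $Q\in\Qs$ and satisfies $\sum_{Q\in\Qs}\|v\|_Q^2\ge\|v\|^2/2$.
\end{lemma}
\begin{proof}
For each $\lambda\in T$, of level $j$ say, mark the $(2a)^d$ dyadic cubes of level $j$ contained in $I_\lambda$. They cover $I_\lambda$ up to a null set. Whenever two marked cubes lie in a common dyadic cube, add the smallest such cube. This is the closure of a set of nodes of a forest under lowest common ancestors. The resulting family $\Ms$ is thus stable under the same operation, and $|\Ms|\le2(2a)^d|T|$.

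Let $G$ be one of the $2^d$ children of a member of $\Ms$. By stability, the members of $\Ms$ contained in $G$ have a largest element $H$, if there are any. Otherwise put $H=\emptyset$. A point belongs to the ring $G\setminus H$ exactly when it lies in $G$ and the parent of $G$ is the smallest member of $\Ms$ containing it. So the rings partition $\bigcup\Ms$, outside which $v=0$ almost everywhere.

Fix a ring, and let $j$ be the level of $G$. A marked cube of level at least $j$ that meets $G$ lies in $G$, hence in $H$. Therefore $v=v_0$ almost everywhere on $G\setminus H$, where $v_0\in\Vs_j$ is the sum of the terms of $v$ of level less than $j$.

Choose an integer $m$ with $K2^{-md}\le1/2$. Put in $\Qs$ the subcubes of $G$ of level $j+m$ that are disjoint from $H$; the function $v$ is resolved on each of them. If $H$ is empty or has level at most $j+m$, they tile the ring. Otherwise they tile $G\setminus H'$, where $H'$ is the cube of level $j+m$ containing $H$. In that case Lemma \ref{lem:local}$(a)$ gives $\|v_0\|^2_{H'}\le\|v_0\|_G^2/2$, so
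\[
\|v\|^2_{G\setminus H'}=\|v_0\|^2_{G\setminus H'}\ge\tfrac12\|v_0\|_G^2\ge\tfrac12\|v\|^2_{G\setminus H}.
\]
Summing over the $2^d|\Ms|$ rings completes the proof.
\end{proof}

The last two lemmas describe the weight $w$ from below and from above.

\begin{lemma}\label{lem:wlow}
Let $\eta$ be as in Lemma \ref{lem:local}. For every dyadic cube $Q$, the inequality
\[
w^2\ge\frac{c\,|Q|}{P_n(Q)+\tau^2}
\]
holds on a proportion at least $1-\eta$ of $Q$.
\end{lemma}
\begin{proof}
Let $\ell$ be the side of $Q$ and $N=nP_n(Q)$. Fix $\epsilon>0$ with $2d\epsilon+c_0\epsilon^d\le\eta$, and put $\delta=\epsilon\ell\,(k/(N+k))^{1/d}$. The points within distance $\delta$ of the boundary of $Q$ form a proportion at most $2d\epsilon$ of $Q$. Let $N(x)$ be the number of $Y_i\in Q$ within distance $\delta$ of $x$. Then $\int N(x)\diff x=Nc_0\delta^d\le c_0\epsilon^dk|Q|$, so $N(x)\ge k$ on a proportion at most $c_0\epsilon^d$ of $Q$. At every remaining point of $Q$ we have $r(x)>\delta$. There, $w^2\ge c_0\delta^d/\tau^2=c_0\epsilon^d|Q|/(P_n(Q)+\tau^2)$.
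\end{proof}

\begin{lemma}\label{lem:whitney}
On $\Omega_1$, there is a partition $\Ws$ of $\R^d$ into dyadic cubes such that, for each $Q\in\Ws$, every $u\in\Uh$ is resolved on $Q$, and
\[
\|g\|_Q\le C\tau,\qquad\sup_Qw\le C|Q|^{1/2}/\tau .
\]
Consequently, for all $u\in\Uh$,
\begin{equation}\label{eqn:carleson}
w|u|\le C\|u\|_Q/\tau\ \text{ almost everywhere on each }Q\in\Ws,\qquad\text{and}\qquad\|wgu\|\le C\|u\| .
\end{equation}
\end{lemma}
\begin{proof}
Call a dyadic cube $Q$ of side $\ell$ small if $\inf_Qr>D\ell$. Each point $x$ lies in a small cube, because $r$ is bounded away from zero. Every small cube containing $x$ has side less than $r(x)/D$. Hence the maximal small cubes form a partition $\Ws$.

Let $Q\in\Ws$ have side $\ell$. Its parent is not small, so the infimum of $r$ on the parent is at most $2D\ell$. The parent has diameter $2\sqrt d\,\ell\le D\ell$ and $r$ is $1$-Lipschitz, so $r\le3D\ell$ on $Q$. This gives the bound on $w$.

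Since $r>D\ell$ on $Q$, any set of diameter at most $D\ell$ that meets $Q$ contains fewer than $k$ of the $Y_i$. Applied to $Q$ itself, with (\ref{eqn:VC}), this gives $\|g\|_Q\le C\tau$. Applied to $I_\lambda$, it shows that every $\lambda\in\Lh$ for which $I_\lambda$ meets $Q$ has a level smaller than that of $Q$. So every $u\in\Uh$ is resolved on $Q$.

The first part of (\ref{eqn:carleson}) now follows from Lemma \ref{lem:local}$(a)$. It gives $\|wgu\|_Q^2\le C\tau^{-2}\|u\|_Q^2\|g\|_Q^2\le C\|u\|_Q^2$, and summing over $\Ws$ gives the second part.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:bias}}

Let $A=[0,1/4)\times[0,1/2)^{d-1}$, and write $x'=x+(1/4,0,\ldots,0)$. Take the Haar wavelet equal to $2^{d/2}$ on $A$ and to $-2^{d/2}$ on $\{x':x\in A\}$. Clearly $\beta_\lambda=0$. Let $\omega_x(v)$ be the probability of the ball of volume $v$ centred at $x$. Given $X_1=x$, the event $V_{(1);1}>v$ has probability $(1-\omega_x(v))^{n-1}$. Hence
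\[
\E(\tilde\beta_\lambda)=2^{d/2}\sqrt{\frac n\pi}\int_A\int_0^\infty\left\{(1-\omega_x(v))^{n-1}-(1-\omega_{x'}(v))^{n-1}\right\}\frac{\diff v}{\sqrt v}\diff x .
\]
For each $b>0$, the length of $[x_1-b,x_1+b]\cap[0,1]$ is non-decreasing in $x_1\in[0,1/2]$. Slicing the balls along the first axis therefore gives $\omega_x\le\omega_{x'}$, so the integrand is non-negative.

Now restrict to $1/n\le v\le2/n$, $x_1\le(c_0n)^{-1/d}/2$ and $x_i\in[1/4,1/2)$ for $i\ge2$. For large $n$, the ball around $x'$ lies in the unit cube, while a fixed proportion of the ball around $x$ lies outside it. So $\omega_{x'}(v)=v$ and $\omega_x(v)\le(1-c)v$, and the term in braces is bounded below by a positive constant. The integral over $v$ is then at least $cn^{-1/2}$, on a set of points $x$ of volume $cn^{-1/d}$. \qed

\subsection*{Proof of Proposition \ref{prop:coef}}

{\bf Size of $\Lh$:} Arrange the $Y_i$ in farthest-point order \citep{Gonzalez85}. That is, $y_1$ is arbitrary, and $y_i$ is a point farthest from $\{y_1,\ldots,y_{i-1}\}$, at distance $\delta_i$ say. With $\delta_1=\infty$, the $\delta_i$ are non-increasing. For any $\epsilon>0$, each $Y_l$ is at distance less than $\epsilon$ from the initial segment $\{y_i:\delta_i\ge\epsilon\}$.

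Let $\lambda\in\Lh$ have level $j$, and take $\epsilon=2^{-j}/(2n)$. The cube $I_\lambda$ contains two observations at least $2\epsilon$ apart. They are at distance less than $\epsilon$ from two points $y_{i'}$ and $y_i$ of the segment, which must be distinct; say $i'<i$. Then
\[
2^{-j}/(2n)\le\delta_i\le\|y_i-y_{i'}\|\le(D+1)2^{-j},
\]
and $I_\lambda$ is within distance $2^{-j}$ of $y_i$. For a given $i$, this allows at most $C\log n$ levels and $C$ indices per level. Hence $|\Lh|\le Cn\log n$.

We now work on $\Omega_1$. The constant $\kappa_0\ge1$ is chosen at least twice as large as each of the constants $C$ in the rest of this proof, none of which depends on $\kappa$.

{\bf Part $(i)$:} Let $\lambda\notin\Lh$. If $I_\lambda$ contains fewer than $k$ of the $Y_i$, then $|\beta_\lambda|\le\|g\|_{I_\lambda}\le C\tau$ by (\ref{eqn:VC}). Otherwise, all the $Y_i$ in $I_\lambda$ lie in a ball $B$ of radius $2^{-j}/n$. Then $P_n(I_\lambda\setminus B)=0$, and the Cauchy--Schwarz inequality gives
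\[
|\beta_\lambda|\le\|g\|_{I_\lambda\setminus B}+\|\psi_\lambda\|_B\le C\tau+Cn^{-d/2}\le C\tau .
\]

{\bf Part $(ii)$:} Condition on the $Y_i$ and take $\lambda\in\Lh$. The variables $\psi_\lambda(X_i)w(X_i)$ are independent with mean $\ip{wf}{\psi_\lambda}$. Their second moment is $\|wg\psi_\lambda\|^2\le C$, by (\ref{eqn:carleson}). As $I_\lambda$ contains at least $k$ of the $Y_i$, we have $r\le D2^{-j}$ on $I_\lambda$, so $|\psi_\lambda|w\le C/\tau$. By Bernstein's inequality, for $x>0$,
\[
|\hat\beta_\lambda-\ip{wf}{\psi_\lambda}|\le C\left(\sqrt{\frac xn}+\frac{x}{n\tau}\right)
\]
except with probability $2e^{-x}$. Take $x=k+\log(4|\Lh|)\le Ck$. The right-hand side is then at most $C\tau$, and the bound holds for all $\lambda\in\Lh$ except with probability $e^{-k}/2$. Let $\Omega$ be the part of $\Omega_1$ on which it does. Its probability is at least $1-e^{-k}$.

{\bf Part $(iii)$:} Put $e=(g-\kappa/w)_+$, so that $wf-\sigma(g)=wge$. We claim that
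\begin{equation}\label{eqn:excess}
\|e\|\le\|u-g\|\qquad\text{for every }u\in\Uh .
\end{equation}
Take $Q\in\Ws$. If $\|u\|_Q>2\|g\|_Q$, then $\|u-g\|_Q\ge\|g\|_Q\ge\|e\|_Q$. Otherwise $\|u\|_Q\le C\tau$, and (\ref{eqn:carleson}) gives $w|u|\le C\le\kappa$ almost everywhere on $Q$. In that case $e\le(g-|u|)_+\le|g-u|$ almost everywhere on $Q$. Summing over $\Ws$ proves (\ref{eqn:excess}). With the Lipschitz property of $\sigma$ and (\ref{eqn:carleson}), we get
\[
|\ip{\sigma(u)-wf}{v}|\le\|\sigma(u)-\sigma(g)\|\,\|v\|+\|e\|\,\|wgv\|\le(2\kappa+C)\|u-g\|\,\|v\|,
\]
and $2\kappa+C\le3\kappa$. \qed

\subsection*{Proof of Proposition \ref{prop:curv}}

Let $\Qs$ be the family given by Lemma \ref{lem:ring}. Both $u$ and $v$ are resolved on its cubes. It suffices to prove that, for each $Q\in\Qs$,
\begin{equation}\label{eqn:localcurv}
\|v\|_Q^2\le C\int_Qv^2\min\{1,w(|u|+|v|)\}+\|u-g\|_Q^2+\tau^2,
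\end{equation}
since the result then follows by summation. We may assume $\|v\|_Q^2>\|u-g\|_Q^2+\tau^2$, as (\ref{eqn:localcurv}) is trivial otherwise.

Put $\nu=\|v\|_Q/|Q|^{1/2}>0$. By Lemma \ref{lem:local}$(c)$, there is a dyadic $Q'\subset Q$ with $|Q'|\ge c|Q|$ such that
\begin{equation}\label{eqn:set1}
|v|\ge\nu/2\quad\text{on a proportion at least $1-\eta$ of }Q'.
\end{equation}
Put $\mu=\|u\|_{Q'}/|Q'|^{1/2}$. As $u$ is resolved on $Q'$, Lemma \ref{lem:local}$(b)$ gives
\begin{equation}\label{eqn:set2}
|u|\ge\mu/2\quad\text{on a proportion at least $3\eta$ of }Q'.
\end{equation}
Both $\tau$ and $\|u-g\|_Q$ are at most $\nu|Q|^{1/2}\le C\nu|Q'|^{1/2}$. So, by (\ref{eqn:VC}),
\[
\sqrt{P_n(Q')}+\tau\le\|g\|_{Q'}+C\tau\le\|u\|_{Q'}+\|u-g\|_Q+C\tau\le C(\mu+\nu)|Q'|^{1/2}.
\]
Lemma \ref{lem:wlow} then shows that
\begin{equation}\label{eqn:set3}
w\ge c/(\mu+\nu)\quad\text{on a proportion at least $1-\eta$ of }Q'.
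\end{equation}
The three inequalities (\ref{eqn:set1})--(\ref{eqn:set3}) hold together on a set of measure at least $\eta|Q'|$. On that set, $w(|u|+|v|)\ge c$ and $v^2\ge\nu^2/4$. The integral in (\ref{eqn:localcurv}) is therefore at least $c\nu^2|Q|=c\|v\|_Q^2$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

Work on $\Omega$ and write $\Rs=\Rs_\tau(g)$. Since $\|g\|=1$ and $\tau\le1$, we have $\Rs\ge\tau^2\ge1/n$. Let
\[
S=\{\lambda:|\beta_\lambda|>\kappa_0\tau\},\qquad\bar g=\sum_{\lambda\in S}\beta_\lambda\psi_\lambda .
\]
By Proposition \ref{prop:coef}$(i)$, $\bar g\in\Uh$. By the definition of $\Rs$,
\begin{equation}\label{eqn:oracle}
|S|\tau^2\le\Rs,\qquad\|\bar g-g\|^2\le\kappa_0^2\Rs .
\end{equation}
The main step is the growth inequality
\begin{equation}\label{eqn:growth}
F(u)-F(\bar g)\ge c\|u-\bar g\|^2-C\Rs\qquad\text{for all }u\in\Uh .
\end{equation}
It plays the part of restricted strong convexity in the analysis of $\ell_1$-penalised estimators \citep{ANW12}.

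{\bf Growth of the criterion:} We first check that, for all real $s$ and $b$,
\begin{equation}\label{eqn:bregman}
\rho(s+b)-\rho(s)-\rho'(s)b\ge\tfrac1{128}\,b^2\min(1,|s|+|b|).
\end{equation}
For $b\ne0$ the left-hand side equals $b^2\int_0^1(1-t)\rho''(s+tb)\diff t$, and $\rho''(x)\ge\min(1,|x|)$ almost everywhere. If $|s|\ge|b|$, then $|s+tb|\ge|s|/2$ for all $t\in[0,1/2]$. If $|s|<|b|$, then $|s+tb|\ge|b|/8$ outside an interval of length $1/4$. In both cases $|s+tb|\ge(|s|+|b|)/16$ on a subset of $[0,1/2]$ of measure at least $1/4$. This gives (\ref{eqn:bregman}).

Let $u\in\Uh$, $\Delta=u-\bar g$ and $\xi_\lambda=\hat\beta_\lambda-\ip{wf}{\psi_\lambda}$. Then
\[
F(u)-F(\bar g)=\big\{\Phi(u)-\Phi(\bar g)-\ip{\sigma(\bar g)}{\Delta}\big\}+\ip{\sigma(\bar g)-wf}{\Delta}-\sum_{\lambda\in\Lh}\xi_\lambda\Delta_\lambda+\kappa\tau\big(|u|_1-|\bar g|_1\big).
\]
The first term is at least $\Es_{\bar g}(\Delta)/128$, by (\ref{eqn:bregman}) with $s=w\bar g$ and $b=w\Delta$. The second is at least $-C\sqrt{\Rs}\,\|\Delta\|$, by Proposition \ref{prop:coef}$(iii)$ and (\ref{eqn:oracle}). The third is at least $-\kappa\tau|\Delta|_1/2$, by Proposition \ref{prop:coef}$(ii)$. For the fourth,
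\[
|u|_1-|\bar g|_1\ge|\Delta|_1-2\sum_{\lambda\in S}|\Delta_\lambda|\ge|\Delta|_1-2\tau^{-1}\sqrt{\Rs}\,\|\Delta\| .
\]
Together these give
\begin{equation}\label{eqn:basic}
F(u)-F(\bar g)\ge c\big(\Es_{\bar g}(\Delta)+\tau|\Delta|_1\big)-C\sqrt{\Rs}\,\|\Delta\| .
\end{equation}

Now write $\Delta=v+v'$, where $v$ collects the terms with $|\Delta_\lambda|>\tau$. Let $T$ be the union of $S$ and of the indices of these terms. Then
\[
\|v'\|^2\le\tau|\Delta|_1,\qquad|T|\tau^2\le\Rs+\tau|\Delta|_1 .
\]
At each point, $|v|\le2|\Delta|$ or $|v|\le2|v'|$. Hence $\Es_{\bar g}(v)\le8\Es_{\bar g}(\Delta)+4\|v'\|^2$. Proposition \ref{prop:curv}, applied to $\bar g$ and $v$, yields
\[
\|\Delta\|^2=\|v\|^2+\|v'\|^2\le C\big(\Es_{\bar g}(\Delta)+\tau|\Delta|_1+\Rs\big).
\]
Inserted in (\ref{eqn:basic}), this gives $F(u)-F(\bar g)\ge c\|\Delta\|^2-C\Rs-C\sqrt{\Rs}\,\|\Delta\|$. Young's inequality absorbs the last term, and (\ref{eqn:growth}) follows.

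{\bf Upper bound:} As $F(\hat g)\le F(\bar g)$, (\ref{eqn:growth}) gives $\|\hat g-\bar g\|^2\le C\Rs$. With (\ref{eqn:oracle}), $\|\hat g-g\|^2\le C\Rs$.

{\bf Lower bound and sparsity:} Let $\hat S=\{\lambda:\hat g_\lambda\ne0\}$. For $\lambda\in\hat S$, the first-order condition for (\ref{eqn:est}) reads
\[
\ip{\sigma(\hat g)}{\psi_\lambda}-\hat\beta_\lambda=-\kappa\tau\sign(\hat g_\lambda).
\]
Put $v=-\sum_{\lambda\in\hat S}\sign(\hat g_\lambda)\psi_\lambda$. Parts $(ii)$ and $(iii)$ of Proposition \ref{prop:coef} give
\[
\tfrac12\kappa\tau|\hat S|\le\ip{\sigma(\hat g)-wf}{v}\le3\kappa\|\hat g-g\|\,|\hat S|^{1/2},
\]
so that $|\hat S|\tau^2\le36\|\hat g-g\|^2\le C\Rs$. It follows that
\[
\Rs\le|\hat S|\tau^2+\sum_{\lambda\notin\hat S}\beta_\lambda^2\le37\|\hat g-g\|^2,
\]
which completes $(i)$. For $0<p\le2$, H\"older's inequality and $\min(\beta_\lambda^2,\tau^2)\le|\beta_\lambda|^p\tau^{2-p}$ give
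\[
\sum_{\lambda\in\hat S}|\hat g_\lambda-\beta_\lambda|^p\le|\hat S|^{1-p/2}\|\hat g-g\|^p\le C\tau^{p-2}\Rs\le C\sum_\lambda|\beta_\lambda|^p .
\]
As $|\hat g_\lambda|^p\le2|\hat g_\lambda-\beta_\lambda|^p+2|\beta_\lambda|^p$, this completes $(ii)$.

{\bf Iterates:} Recursion (\ref{eqn:ista}) is the proximal gradient step of length $1/(2\kappa)$ for $F$ on $\Uh$. The smooth part of $F$ is convex with a $2\kappa$-Lipschitz gradient. For such a step, Lemma 2.3 of \citet{BT09} gives, for every $v\in\Uh$,
\[
F(\hat g^{(m+1)})-F(v)\le\kappa\left(\|\hat g^{(m)}-v\|^2-\|\hat g^{(m+1)}-v\|^2\right).
\]
Take $v=\bar g$ and put $b_m=\|\hat g^{(m)}-\bar g\|^2$. By (\ref{eqn:growth}), $(\kappa+c)b_{m+1}\le\kappa b_m+C\Rs$. Since $b_0\le1$,
\[
b_m\le\left(\frac{\kappa}{\kappa+c}\right)^m+C\Rs .
\]
For $m\ge C\log n$ the first term is at most $1/n\le\Rs$, and (\ref{eqn:oracle}) gives $(iii)$. \qed

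\subsection*{Proof of Theorem \ref{thm:minimax}}

{\bf Part $(i)$:} For $f\in\Fs^*_p(L)$,
\begin{equation}\label{eqn:weak}
\Rs_\tau(g)=\int_0^\tau2t\,\#\{\lambda:|\beta_\lambda|>t\}\diff t\le\frac{2}{2-p}L^p\tau^{2-p},
\end{equation}
and Corollary \ref{cor:risk} applies.

{\bf Part $(ii)$:} We use a standard packing argument. Fix a smooth, compactly supported function $g_0\ge0$ with $\|g_0\|=1$, equal to a constant $b>0$ on $[0,1]^d$. At a level $j\ge0$ it has $O(2^{dj})$ non-zero coefficients, of size $O(2^{-j(M+d/2)})$. At a level $j<0$ it has $O(1)$ of them, of size $O(2^{dj/2})$. The condition $M>s$ means $p(M+d/2)>d$, so $L_0^p=2\sum_\lambda|\ip{g_0}{\psi_\lambda}|^p$ is finite.

Fix $\gamma=(2+p)/4\in(p/2,1)$ and a level $j$ with $2^{dj}\asymp n^\gamma$. Select $N\asymp n^\gamma$ wavelets of that level with disjoint supports inside $[0,1]^d$. They are orthogonal to $g_0$. For a small constant $\delta>0$, put $\epsilon^2=\delta n^{-1}\log n$ and $m=\lfloor(L/\epsilon)^p/2\rfloor$. For each set $A$ of $m$ selected indices, define
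\[
g_A=\sqrt{1-m\epsilon^2}\,g_0+\epsilon\sum_{\lambda\in A}\psi_\lambda .
\]
As $n\to\infty$, we have $m\to\infty$, $m\epsilon^2\to0$ and $\epsilon2^{dj/2}\to0$. So, for large $n$, $g_A$ is non-negative, has norm one, and lies between $b/2$ and $2b$ on $[0,1]^d$. For $L\ge L_0$, $g_A^2\in\Fs_p(L)$. Two such densities agree outside $[0,1]^d$, and their Kullback--Leibler divergence is at most
\[
\int_{[0,1]^d}\frac{(g_A^2-g_{A'}^2)^2}{g_{A'}^2}\le25\|g_A-g_{A'}\|^2\le50\,m\epsilon^2 .
\]
For the full sample it is thus at most $100\,\delta m\log n$.

When $N\ge4m$, there is a family of $m$-element sets with pairwise symmetric differences larger than $m/2$, whose cardinality has logarithm at least $cm\log(N/m)$ \citep[Lemma 4.10]{Massart07}. Since $\gamma>p/2$, we have $\log(N/m)\ge c\log n$ for large $n$. For $\delta$ small enough, Fano's inequality shows that every test among these hypotheses errs with probability at least $1/2$ under one of them. Their pairwise squared Hellinger distances exceed $m\epsilon^2/2$. The minimax risk is therefore at least $m\epsilon^2/16\ge cL^p(n^{-1}\log n)^{1-p/2}$.

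{\bf Part $(iii)$:} Write $\tau_n$ for $\tau$. By Theorem \ref{thm:main}$(i)$ and the Borel--Cantelli lemma, the stated rate holds almost surely if and only if $\Rs_{\tau_n}(g)=O(\tau_n^{2-p})$. This holds for $f\in\Fs_p^*(L)$, by (\ref{eqn:weak}). Conversely, it implies $\#\{\lambda:|\beta_\lambda|>\tau_n\}\le\Rs_{\tau_n}(g)/\tau_n^2=O(\tau_n^{-p})$. As $\tau_n\to0$ and $\tau_{n+1}/\tau_n\to1$, we get $\#\{\lambda:|\beta_\lambda|>t\}=O(t^{-p})$ as $t\to0$. For the other values of $t$, this number is at most $t^{-2}$. So $f\in\Fs_p^*(L)$ for some $L$. \qed

\begin{thebibliography}{99}
\small

\bibitem[Agarwal et al.(2012)]{ANW12} Agarwal, A., Negahban, S. and Wainwright, M.J. (2012), Fast global convergence of gradient methods for high-dimensional statistical recovery, {\it Ann. Statist.}, 40, 2452--2482.

\bibitem[Aya-Moreno et al.(2018)]{AGP18} Aya-Moreno, C., Geenens, G. and Penev, S. (2018), Shape-preserving wavelet-based multivariate density estimation, {\it J. Multivariate Anal.}, 168, 30--47; arXiv:1708.08321.

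\bibitem[Aya-Moreno et al.(2022)]{AGP22} Aya-Moreno, C., Geenens, G. and Penev, S. (2022), Hellinger-Bhattacharyya cross-validation for shape-preserving multivariate wavelet thresholding, arXiv:2204.13854.

\bibitem[Baraud et al.(2017)]{BBS17} Baraud, Y., Birg\'e, L. and Sart, M. (2017), A new method for estimation and model selection: $\rho$-estimation, {\it Invent. Math.}, 207, 425--517.

\bibitem[Basu et al.(1998)]{BHHJ98} Basu, A., Harris, I.R., Hjort, N.L. and Jones, M.C. (1998), Robust and efficient estimation by minimising a density power divergence, {\it Biometrika}, 85, 549--559.

\bibitem[Beck and Teboulle(2009)]{BT09} Beck, A. and Teboulle, M. (2009), A fast iterative shrinkage-thresholding algorithm for linear inverse problems, {\it SIAM J. Imaging Sci.}, 2, 183--202.

\bibitem[Birg\'e(2006)]{Birge06} Birg\'e, L. (2006), Model selection via testing: an alternative to (penalized) maximum likelihood estimators, {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 42, 273--325.

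\bibitem[Boucheron et al.(2005)]{BBL05} Boucheron, S., Bousquet, O. and Lugosi, G. (2005), Theory of classification: a survey of some recent advances, {\it ESAIM Probab. Stat.}, 9, 323--375.

\bibitem[Brown et al.(2010)]{BCZZZ10} Brown, L., Cai, T., Zhang, R., Zhao, L. and Zhou, H. (2010), The root--unroot algorithm for density estimation as implemented via wavelet block thresholding, {\it Probab. Theory Related Fields}, 146, 401--433.

\bibitem[Cohen et al.(1999)]{CDPX99} Cohen, A., DeVore, R., Petrushev, P. and Xu, H. (1999), Nonlinear approximation and the space $BV(\R^2)$, {\it Amer. J. Math.}, 121, 587--628.

\bibitem[Compton and Li(2026)]{CL26} Compton, S. and Li, J. (2026), Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more, arXiv:2606.11469.

\bibitem[Daubechies(1992)]{Daubechies92} Daubechies, I. (1992), {\it Ten Lectures on Wavelets}, SIAM.

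\bibitem[Daubechies et al.(2004)]{DDD04} Daubechies, I., Defrise, M. and De Mol, C. (2004), An iterative thresholding algorithm for linear inverse problems with a sparsity constraint, {\it Comm. Pure Appl. Math.}, 57, 1413--1457.

\bibitem[DeVore(1998)]{DeVore98} DeVore, R.A. (1998), Nonlinear approximation, {\it Acta Numer.}, 7, 51--150.

\bibitem[Donoho(1995)]{Donoho95} Donoho, D.L. (1995), De-noising by soft-thresholding, {\it IEEE Trans. Inform. Theory}, 41, 613--627.

\bibitem[Donoho and Johnstone(1994)]{DJ94} Donoho, D.L. and Johnstone, I.M. (1994), Ideal spatial adaptation by wavelet shrinkage, {\it Biometrika}, 81, 425--455.

\bibitem[Donoho et al.(1996)]{DJKP96} Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1996), Density estimation by wavelet thresholding, {\it Ann. Statist.}, 24, 508--539.

\bibitem[Gonzalez(1985)]{Gonzalez85} Gonzalez, T.F. (1985), Clustering to minimize the maximum intercluster distance, {\it Theoret. Comput. Sci.}, 38, 293--306.

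\bibitem[Good and Gaskins(1971)]{GG71} Good, I.J. and Gaskins, R.A. (1971), Nonparametric roughness penalties for probability densities, {\it Biometrika}, 58, 255--277.

\bibitem[Massart(2007)]{Massart07} Massart, P. (2007), {\it Concentration Inequalities and Model Selection}, Lecture Notes in Mathematics 1896, Springer.

\bibitem[Meyer(1992)]{Meyer92} Meyer, Y. (1992), {\it Wavelets and Operators}, Cambridge University Press.

\bibitem[Nussbaum(1996)]{Nussbaum96} Nussbaum, M. (1996), Asymptotic equivalence of density estimation and Gaussian white noise, {\it Ann. Statist.}, 24, 2399--2430.

\bibitem[Penev and Dechevsky(1997)]{PD97} Penev, S. and Dechevsky, L. (1997), On non-negative wavelet-based density estimators, {\it J. Nonparametr. Stat.}, 7, 365--394.

\bibitem[Pinheiro and Vidakovic(1997)]{PV97} Pinheiro, A. and Vidakovic, B. (1997), Estimating the square root of a density via compactly supported wavelets, {\it Comput. Statist. Data Anal.}, 25, 399--415.

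\bibitem[Ray and Schmidt-Hieber(2019)]{RSH19} Ray, K. and Schmidt-Hieber, J. (2019), Asymptotic nonequivalence of density estimation and Gaussian white noise for small densities, {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 55, 2195--2208.

\bibitem[Reynaud-Bouret et al.(2011)]{RRT11} Reynaud-Bouret, P., Rivoirard, V. and Tuleau-Malot, C. (2011), Adaptive density estimation: a curse of support?, {\it J. Statist. Plann. Inference}, 141, 115--139.

\bibitem[Sart(2021)]{Sart21} Sart, M. (2021), Estimating a density, a hazard rate, and a transition intensity via the $\rho$-estimation method, {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 57, 195--249.

\bibitem[Sart(2024)]{Sart24} Sart, M. (2024), About the optimal estimation of a density with infinite support under Hellinger loss, {\it Electron. J. Stat.}, 18, 4526--4577.

\bibitem[Willett and Nowak(2007)]{WN07} Willett, R.M. and Nowak, R.D. (2007), Multiscale Poisson intensity and density estimation, {\it IEEE Trans. Inform. Theory}, 53, 3171--3187.

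\end{thebibliography}

\end{document}
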